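# Instance-optimal online inverse reinforcement learning for smooth systems without rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online estimation of a reward function from one noisy, decaying demonstration and an inexact model. The dynamics are smooth and control-affine with a stabilizable linearization, the rewards are positive definite with known smoothness bounds, and the value function is assumed to admit a smooth approximation of a fixed accuracy. A convex estimator is developed that combines a costate residual with finitely many off-trajectory Bellman inequalities. Without any rank condition, every globally optimal trajectory of the estimated reward reproduces the demonstration. The error is linear in the noise, the model error, and the reward approximation error, plus an exponentially decaying term. It contains no approximation error of the value function or the controller. If the true reward lies in the learner's convex class, the model is exact, and the record is long enough, then the reward error is optimal under worst-case noise, up to a constant factor, in every seminorm.

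## I. Introduction

A reward function explains a demonstration only if optimizing it reproduces that demonstration. This paper seeks such a reward, via inverse reinforcement learning (IRL) [2], from a single trajectory that converges to a set-point.

Self, Mahmud, Hareland, and Kamalapurkar [1] address this problem by estimating the agent's feedback controller and querying it away from the trajectory (see also [4]). Their main result, [1, Theorem 2], is uniform ultimate boundedness of the weight error. The analysis requires two history stacks to have full rank, and the ultimate bound contains the approximation errors of the value function and the controller. Town, Morrison, and Kamalapurkar [5] allow nonunique rewards for known linear systems, provided the recorded states and their outer products satisfy span conditions.

Two other approaches are closely related. Methods based on the minimum principle [6]–[8] need no value function, and recover the weights under a rank condition. When that condition fails, they can return a reward for which the demonstration is stationary but not optimal. Pauwels, Henrion, and Lasserre [9] instead impose a Hamilton–Jacobi–Bellman (HJB) inequality, which certifies the demonstrated cost up to the tolerance achieved by the value function approximation. Wang, Ringh, and Zhang [10] prove statistical consistency of a related method for discounted discrete-time problems, using many trajectories and an excitation assumption.

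The estimator in this paper combines the residual of [6] with the inequality of [9]. The contribution is the analysis, which gives three results under the assumptions of Section III.

1. The estimated reward reproduces the demonstration at a linear rate. No rank condition is needed, and the constants do not depend on the number of features.
2. If finitely many features represent the reward, the data are noise-free, and the model converges, then the weights converge to the set for which the demonstration is globally optimal. They converge to the true weights whenever these are identifiable. A fixed, inexact value function approximation and a fixed query set suffice.
3. For any convex class containing the true reward, the dependence of the error on worst-case noise is optimal, agent by agent, up to a constant factor. The benchmark is a local modulus of continuity in the spirit of [11], [12].

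The key observation is that the HJB inequality only has to hold within a fixed tolerance. It then excludes distant competitors and forces the cost to grow quadratically near the demonstration, so the costate residual alone determines the accuracy. Hamilton–Jacobi inequalities are a classical route to second-order sufficiency [13], and growth away from the demonstration is imposed as a margin in [3]. Here the margin is derived, uniformly over all rewards that pass a finite test.

Compared with [1], the method assumes more smoothness and known bounds, stores the measured trajectory, and solves a convex program at each update.

Sections II and III give the notation and the problem. Section IV analyzes the costate residual, Section V develops the IRL method, Section VI gives examples, and Section VII concludes.

## II. Notation

The Euclidean and induced matrix norms are denoted by $|\cdot|$, and $[a;b]$ denotes concatenation. For signals on $[0,\infty)$, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_\infty$ is the supremum norm. Signals on $[0,T]$ are extended by zero, and unmarked integrals are over $[0,\infty)$. The space $H^1$ consists of signals that lie in $L^2$ together with their derivatives. Such signals tend to zero.

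For a function $h$ on the state set $X$, $\|h\|_{(j)}$ is its $W^{j,\infty}(X)$ norm. The symbol $\nabla$ denotes a column gradient or a Jacobian.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$, $m$, $X$, $M$, and the pair $(\nabla f(0),g(0))$ introduced below. Their values may change between occurrences.

## III. Problem Formulation

Consider the agent
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $X\subset\mathbb R^n$ be compact and convex, and let $M\ge2$ be known. A solution $z=[x;u]$ of (1) is *admissible* if $z\in L^2$ and $x(t)\in X$ for all $t$. Its cost under the reward (running cost) $r$ is $J_r(z)=\int r(z)$. Minimizers are always global minimizers over admissible trajectories.

Let $\mathcal K_M$ be the set of rewards $r(x,u)=Q(x)+u^TRu$, with $R$ symmetric, such that
$$Q(0)=0,\qquad Q(x)\ge|x|^2/M,\qquad \|Q\|_{(3)}\le M,\qquad I/M\preceq R\preceq MI.$$
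Write $\|r\|_{(j)}=\|Q\|_{(j)}+|R|$.

**Assumption 1.** The dynamics satisfy $f(0)=0$ and $\|f\|_{(3)},\|g\|_{(3)}\le M$, and $(\nabla f(0),g(0))$ is stabilizable.

**Assumption 2.** The demonstration $z^*=[x^*;u^*]$ minimizes $J_{r^*}$ for some $r^*\in\mathcal K_M$. Moreover, $\|z^*\|\le M$ and $\operatorname{dist}(x^*(t),\partial X)\ge1/M$ for all $t$.

Admissible states lie in $H^1$, so $x^*(t)\to0$, and $X$ contains the ball of radius $1/M$ about the origin.

The learner has a record $\bar z=[\bar x;\bar u]$ on $[0,T]$, with $\bar x$ projected onto $X$. It also has a continuously differentiable model $(\hat f,\hat g)$ with $\hat f(0)=0$, supplied for instance by the parameter estimator assumed in [1]. It searches a nonempty convex class $\mathcal C\subset\mathcal K_M$ that is closed, and hence compact, in $\|\cdot\|_{(2)}$. The class may be infinite-dimensional and may include a normalization such as $R_{11}=1$. The errors
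$$\delta=\|\bar z-z^*\|_{L^2(0,T)},\qquad \eta=\|\hat f-f\|_{(1)}+\|\hat g-g\|_{(1)},\qquad \epsilon_r=\min_{r\in\mathcal C}\|r-r^*\|_{(2)}$$
need not be known.

Let $\mathcal V_M$ be the set of functions with $V(0)=0$, $\nabla V(0)=0$, $\nabla^2V(0)\succeq0$, and $\|V\|_{(4)}\le M$. For $(r,V)\in\mathcal K_M\times\mathcal V_M$, the inverse Bellman error is
$$H(x,u)=r(x,u)+\nabla V^T(f+gu)=s(x)+(u-k(x))^TR(u-k(x)),\tag{2}$$
where
$$k=-\tfrac12R^{-1}g^T\nabla V,\qquad s=Q+k^TRk+\nabla V^T(f+gk).\tag{3}$$
Thus $s=\min_uH$, $\|k\|_{(3)}+\|s\|_{(3)}\le C$, and $k$, $s$, and $\nabla s$ vanish at the origin. Every admissible $z$ satisfies
$$J_r(z)=V(x_0)+\int H(z).\tag{4}$$

Define the *Bellman gap*
$$\Gamma(r,V)=\max\Big\{0,\ \sup_{x\in X\setminus\{0\}}\frac{-s(x)}{|x|^2},\ \int H(z^*)\Big\}.$$
Since $Q$, $V$, and their gradients vanish at the origin, (2) and (3) give
$$|\Gamma(r,V)-\Gamma(r',V')|\le C\big(\|r-r'\|_{(2)}+\|V-V'\|_{(2)}\big).\tag{5}$$

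The learner uses a finite-dimensional compact convex set $\mathcal V\subset\mathcal V_M$ and a design tolerance $\gamma>0$.

**Assumption 3.** The quantity $\epsilon_V:=\min_{V\in\mathcal V}\Gamma(r^*,V)$ is at most $\gamma/2$.

**Remark 1.** Suppose the optimal value function $V^*$ solves the HJB equation on $X$, as in [1], and $\|V^*\|_{(4)}\le M$. Then $V^*\in\mathcal V_M$ and $\Gamma(r^*,V^*)=0$. By the Arzelà–Ascoli theorem, $\mathcal V_M$ has a finite $c\gamma$-net in $\|\cdot\|_{(2)}$. By (5), the convex hull of this net satisfies Assumption 3 for every such agent.

## IV. Costate Estimation

In general, one trajectory does not determine a smooth feedback controller away from that trajectory. This section therefore works with the costate, which is needed only along the demonstration.

### A. Costate Estimation Formulation

Let $A(t)=\nabla_x(f+gu)(z^*(t))$ and $B(t)=g(x^*(t))$. Define
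$$\mathcal Dp=[\dot p+A^Tp;\ B^Tp],\qquad b_r=[\nabla Q(x^*);\ 2Ru^*],$$
and the *costate residual*
$$\nu(r)=\inf_{p\in H^1}\|\mathcal Dp+b_r\|.$$
This is a seminorm on the linear span of $\mathcal K_M$.

Let $\hat A,\hat B,\hat{\mathcal D},\hat b_r$ be the same quantities computed from $\bar z$ and $(\hat f,\hat g)$. The measured residual is
$$\hat\nu(r)=\inf\big\{\|\hat{\mathcal D}p+\hat b_r\|:\ p\in H^1(0,T),\ p(T)=0\big\}.$$

For a parameterized reward $r=W^T\sigma(z)$, this is a linear-quadratic problem, as in [6]. Forward dynamic programming gives $\hat\nu(r)^2=[0;W]^T\Pi(T)[0;W]$, where
$$\dot\Pi=-\Pi\mathbf F-\mathbf F^T\Pi-\Pi\mathbf G\mathbf G^T\Pi+\mathbf C^T\mathbf C,\qquad \Pi(0)=0,$$
$$\mathbf F=\begin{bmatrix}-\hat A^T&-\nabla_x\sigma(\bar z)^T\\0&0\end{bmatrix},\qquad \mathbf G=\begin{bmatrix}I\\0\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}\hat B^T&\nabla_u\sigma(\bar z)^T\end{bmatrix}.$$
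For a fixed model the computation is recursive. When the model changes, the equation is integrated again over the stored record, so early data are never purged.

### B. Analysis

The first lemma collects standard consequences of optimality, with uniform constants.

**Lemma 1.** Under Assumptions 1 and 2, there are a constant $\kappa>0$ and a signal $p^*\in H^1$ such that
$$\mathcal Dp^*+b_{r^*}=0,\qquad |z^*(t)|+|p^*(t)|+|\dot p^*(t)|\le Ce^{-\kappa t}.$$
In particular, $\nu(r^*)=0$. Furthermore,
$$\|p\|+\|p\|_\infty\le C\|\mathcal Dp\|\qquad\text{for all }p\in H^1.\tag{6}$$

*Proof.* Choose $K$ such that $\nabla f(0)+g(0)K$ is Hurwitz, and let $j(t)=\int_t^\infty r^*(z^*)$. If $|x^*(t)|\le c$, switching to $u=Kx$ at time $t$ is admissible, so optimality gives $j(t)\le C|x^*(t)|^2$. Otherwise the same inequality holds because $j(t)\le C$. Therefore $\dot j\le-|x^*|^2/M\le-cj$.

It follows that $\int_t^\infty|z^*|^2$ decays exponentially. Hence $\int|z^*|\le C$, and $|x^*(t)|^2\le C\int_t^\infty|z^*|^2$ also decays exponentially.

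The matrix $A+BK$ differs from a constant Hurwitz matrix by at most $C|z^*|$. By Grönwall's inequality, its transition matrix satisfies $|\Psi(t,\tau)|\le Ce^{-c(t-\tau)}$ for $t\ge\tau$. For $p\in H^1$,
$$p(\tau)=-\int_\tau^\infty\Psi(t,\tau)^T\,[I\ \ K^T]\,\mathcal Dp(t)\,dt,$$
which proves (6).

Define
$$p^*(\tau)=\int_\tau^\infty\Psi(t,\tau)^T\,[I\ \ K^T]\,b_{r^*}(t)\,dt.$$
This signal decays exponentially and satisfies $[I\ \ K^T](\mathcal Dp^*+b_{r^*})=0$.

For bounded, compactly supported $v$, apply the control $u=u^*+K(x-x^*)+\varepsilon v$. For small $\varepsilon$, variation of constants gives $x-x^*=\varepsilon\xi_1+O(\varepsilon^2e^{-ct})$, where $\dot\xi_1=(A+BK)\xi_1+Bv$ and $\xi_1(0)=0$. This trajectory is admissible, so the derivative of its cost at $\varepsilon=0$ vanishes:
$$0=\int b_{r^*}^T[\xi_1;K\xi_1+v]=\int(B^Tp^*+2R^*u^*)^Tv.$$
Thus the second block of $\mathcal Dp^*+b_{r^*}$ vanishes, and consequently so does the first. These two equations give the decay of $u^*$ and $\dot p^*$. ∎

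Let $\hat H$ and $\hat s$ denote (2) and (3) computed with the model.

**Lemma 2.** Under Assumptions 1 and 2, suppose $E_0:=\delta+\eta+e^{-\kappa T}\le c$. Then, for all $(r,V)\in\mathcal K_M\times\mathcal V_M$,
$$\nu(r)\le\hat\nu(r)+CE_0,\qquad \hat\nu(r)\le C\big(E_0+\|r-r^*\|_{(2)}\big),\tag{7}$$
$$|\hat s(x)-s(x)|\le C\eta|x|^2,\qquad \Big|\int_0^T\hat H(\bar z)-\int H(z^*)\Big|\le CE_0.\tag{8}$$

*Proof.* On $[0,T]$,
$$|\hat A-A|+|\hat B-B|\le C|\bar z-z^*|+C\eta(1+|\bar u|).$$
If $p(T)=0$, the extension of $p$ by zero lies in $H^1$, so (6) gives $\|(\hat{\mathcal D}-\mathcal D)p\|\le CE_0\|\mathcal Dp\|$. Also, $\|\hat b_r-b_r\|\le CE_0$.

In the definition of $\hat\nu$, only signals with $\|\hat{\mathcal D}p\|\le2\|\hat b_r\|\le C$ matter. For small $E_0$, these satisfy $\|\mathcal Dp\|\le C$, which proves the first bound in (7). For the second, take $p(t)=\min\{1,T-t\}\,p^*(t)$ on $[0,T]$ and use
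$$\|\mathcal D(p-p^*)\|\le Ce^{-\kappa T},\qquad \|b_r-b_{r^*}\|\le C\|r-r^*\|_{(2)}.$$

The bounds $|\nabla V|\le C|x|$ and $|\hat f-f|\le C\eta|x|$ give the first part of (8), as well as $|\hat H-H|\le C\eta|z|^2$. The second part then follows from $|\nabla H|\le C|z|$, the Cauchy–Schwarz inequality, and the decay of $z^*$. ∎

For the next two results, fix $(r,V)\in\mathcal K_M\times\mathcal V_M$ and an admissible $z$ with $J_r(z)\le J_r(z^*)$. Then $\|z\|\le C$. Set
$$\zeta=z-z^*=[\xi;v],\qquad N^2=\|\zeta\|^2+\|\xi\|_\infty^2,$$
$$a=u-k(x),\qquad a^*=u^*-k(x^*),\qquad d=a-a^*,\qquad S_0=\nabla^2s(0).$$
The feedback $k$ need not be stabilizing. The following detectability estimate takes the place of stability.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $0<\varrho\le c$. Suppose a signal $w\ge0$ satisfies
$$\xi^TS_0\xi\le w+|\xi|^2/M\quad\text{whenever}\quad|x|+|z^*|\le\varrho.\tag{9}$$
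Then $N^2\le C_\varrho\int(|d|^2+w)$, where $C_\varrho$ also depends on $\varrho$.

*Proof.* Let $F=f+gk$, $F_0=\nabla F(0)$, and $P=\nabla^2V(0)\succeq0$. Differentiating (3) twice at the origin gives
$$PF_0+F_0^TP\preceq S_0-2I/M.$$
The state difference satisfies
$$\dot\xi=F(x)-F(x^*)+g(x)d+(g(x)-g(x^*))a^*.$$
Since $|a^*|\le C|z^*|\le C$, it follows that $|\dot\xi|\le C(|\xi|+|d|)$.

Let $\mathcal T$ be the set of times at which $|x|+|z^*|>\varrho$. Its measure is at most $C/\varrho^2$. Outside $\mathcal T$, $\dot\xi=F_0\xi+g(x)d+O(\varrho|\xi|)$. For small $\varrho$, (9) and Young's inequality therefore give, for almost all $t$,
$$\frac{d}{dt}\,\xi^TP\xi\le-\frac{|\xi|^2}{2M}+w+C|d|^2+C\mathbf 1_{\mathcal T}|\xi|^2.$$

Put $D=\int(|d|^2+w)$ and $Y(t)=\int_0^t|\xi|^2$. Since $\xi(0)=0$ and $P\succeq0$, integration gives
$$Y(t)\le CD+C\int_0^t\mathbf 1_{\mathcal T}|\xi|^2.$$
The bound on $\dot\xi$ gives $|\xi(t)|^2\le C(Y(t)+D)$. Grönwall's inequality, with the integrable coefficient $\mathbf 1_{\mathcal T}$, now yields $Y(\infty)+\|\xi\|_\infty^2\le C_\varrho D$. Finally, $|v|\le|d|+C|\xi|$. ∎

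**Theorem 1.** Under Assumptions 1 and 2, there is a constant $\mu_0>0$ with the following property. If $(r,V)\in\mathcal K_M\times\mathcal V_M$ and $\Gamma(r,V)\le\mu_0$, then $J_r$ has a minimizer, and every admissible $z$ with $J_r(z)\le J_r(z^*)$ satisfies
$$\|z-z^*\|+\|x-x^*\|_\infty\le C\nu(r).$$
In particular, if also $\nu(r)=0$, then $z^*$ is the unique minimizer of $J_r$.

*Proof.* A minimizing sequence is bounded in $L^2$, and its states are bounded in $H^1$. Along a subsequence, the states converge locally uniformly and the controls converge weakly. The limit is admissible because (1) is affine in $u$, and it is a minimizer by lower semicontinuity.

Let $\mu=\Gamma(r,V)\le1$ and $s_\mu=s+\mu|x|^2\ge0$. At every $y\in X$ whose distance from $\partial X$ is at least $1/(2M)$,
$$|\nabla s_\mu(y)|^2\le Cs_\mu(y),\qquad \nabla^2s_\mu(y)\succeq-Cs_\mu(y)^{1/3}I.\tag{10}$$
For the first inequality, expand $s_\mu(y-c\nabla s_\mu(y))\ge0$ about $y$. For the second, let $\omega$ be a unit vector and use
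$$0\le s_\mu(y+h\omega)+s_\mu(y-h\omega)\le2s_\mu(y)+h^2\omega^T\nabla^2s_\mu(y)\omega+Ch^3.$$
Take $h=c\,s_\mu(y)^{1/3}$, or let $h\to0$ if $s_\mu(y)=0$.

In the following steps, a sufficiently small $\varrho$ is fixed first, and $\mu_0$ is chosen afterward.

*Step 1: Localization.* By (2), (4), and $J_r(z)\le J_r(z^*)$,
$$\int\big(s_\mu(x)+|a|^2+s_\mu(x^*)+|a^*|^2\big)\le C\mu.\tag{11}$$
When $|x|+|z^*|\le\varrho$,
$$S_0\xi=\nabla s_\mu(x)-\nabla s_\mu(x^*)+O((\varrho+\mu)|\xi|).$$
By (10) and Young's inequality, (9) holds with $w=C(s_\mu(x)+s_\mu(x^*))$. Lemma 3 and (11) give
$$N\le C\sqrt\mu.\tag{12}$$

*Step 2: Coercivity.* The function $t\mapsto s_\mu(x^*(t))$ is nonnegative and Lipschitz, and its integral is at most $C\mu$. Its supremum is therefore at most $C\sqrt\mu$. By (10),
$$S(t):=\nabla^2s(x^*(t))\succeq-\vartheta I,\qquad \vartheta=C\mu^{1/6}.$$
Since $|S(t)-S_0|\le C|x^*(t)|$, condition (9) also holds with $w=\xi^TS\xi+\vartheta|\xi|^2\ge0$. Applying Lemma 3 again and absorbing $\vartheta\|\xi\|^2$ yields
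$$\int\big(\tfrac12\xi^TS\xi+d^TRd\big)\ge cN^2.\tag{13}$$

*Step 3: Expansion of the cost.* Since $d=v-\nabla k(x^*)\xi+O(|\xi|^2)$, expansion of (2) gives
$$H(z)-H(z^*)=\nabla H(z^*)^T\zeta+\tfrac12\xi^TS\xi+d^TRd+O\big((|\xi|+|a^*|)|\xi|^2\big).$$
The integral of the remainder is at most $C(\|\xi\|_\infty+\|a^*\|)N^2$ in absolute value. By (11) and (12), this is at most $C\sqrt\mu\,N^2$. Thus (4) and (13) imply
$$0\ge J_r(z)-J_r(z^*)\ge\int\nabla H(z^*)^T\zeta+cN^2.\tag{14}$$

*Step 4: Change of costate.* Let $p_V=\nabla V(x^*)\in H^1$. Direct differentiation shows that $\nabla H(z^*)=\mathcal Dp_V+b_r$. By (2), (10), and (11), this signal has norm at most $C\sqrt\mu$.

Take any $p\in H^1$, and set $e=\mathcal Dp+b_r$ and $\pi=p-p_V$. Then $\nabla H(z^*)=e-\mathcal D\pi$, so (6) gives $\|\pi\|_\infty\le C(\|e\|+\sqrt\mu)$. Because (1) is affine in $u$ and $u^*$ is bounded, $|\dot\xi-A\xi-Bv|\le C|\zeta|^2$. Integration by parts gives
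$$\Big|\int(\mathcal D\pi)^T\zeta\Big|=\Big|\int\pi^T(\dot\xi-A\xi-Bv)\Big|\le C(\|e\|+\sqrt\mu)N^2.$$
Substitution in (14) yields
$$cN^2\le\|e\|N+C\|e\|N^2+C\sqrt\mu\,N^2.$$
Absorbing the last term and using (12) gives $N\le C\|e\|$. Taking the infimum over $p$ completes the proof. ∎

## V. Inverse Reinforcement Learning

In Theorem 1, the Bellman gap appears in the hypothesis but not in the error bound. It can therefore be controlled with a fixed amount of off-trajectory data.

### A. Utilizing Costate and Model Estimates

Select a finite query set $\mathcal X\subset X\setminus\{0\}$ such that every $x\in X\setminus\{0\}$ has a point $y\in\mathcal X$ with
$$|x-y|+\Big|\frac{x}{|x|}-\frac{y}{|y|}\Big|\le\gamma.\tag{15}$$
Such a set exists because the pairs $(x,x/|x|)$ form a bounded set. The estimate $(\hat r,\hat V)$ is any solution of
$$\begin{aligned}\min_{(r,V)\in\mathcal C\times\mathcal V}\quad&\hat\nu(r)\\ \text{subject to}\quad&\hat s(y)\ge-\gamma|y|^2\quad\text{for all }y\in\mathcal X,\\ &\int_0^T\hat H(\bar z)\le\gamma.\end{aligned}\tag{16}$$
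The program is convex, since $\hat H$ is linear in $(r,V)$ and $\hat s=\min_u\hat H$ is concave. The queries use only the model, and require no estimate of the agent's action at $y$.

Online, (16) is solved with the current model and a record of length $T\le t$. If it is infeasible, the previous estimate is kept.

### B. Analysis

For a seminorm $\ell$ on rewards, define
$$\Omega_\ell(\varepsilon)=\sup\{\ell(r-r^*):\ r\in\mathcal C,\ \nu(r)\le\varepsilon\}.$$
Let $\mathcal A$ be the affine hull of $\mathcal C$. A reward $r^*\in\mathcal A$ is called *identifiable* if $z^*$ is optimal for no other member of $\mathcal A\cap\bigcup_{M'}\mathcal K_{M'}$.

**Theorem 2.** Let Assumptions 1 and 2 hold. There are constants $\gamma_0,c,C>0$, independent of $\mathcal C$, $\mathcal V$, and $\mathcal X$, with the following property. Suppose $0<\gamma\le\gamma_0$, Assumption 3 and (15) hold, and
$$E:=\delta+\eta+\epsilon_r+e^{-\kappa T}\le c\gamma.$$
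Then (16) has a solution, and every solution satisfies the following.

**(a)** The cost $J_{\hat r}$ has a minimizer under the true dynamics, and every minimizer $\hat z$ satisfies
$$\|\hat z-z^*\|+\|\hat x-x^*\|_\infty\le CE.$$

**(b)** If $r^*\in\mathcal C$, then $\ell(\hat r-r^*)\le C\,\Omega_\ell(E)$ for every seminorm $\ell$.

**(c)** Suppose $r^*\in\mathcal C$ and $\mathcal A$ is finite-dimensional. There are $c',C'>0$, depending also on $\mathcal A$ and the agent, such that if $E\le c'$, then
$$\|\hat r-r^\circ\|_{(3)}\le C'E$$
for some $r^\circ\in\mathcal A$ whose unique minimizer is $z^*$. Furthermore, $r^*$ is identifiable if and only if $\nu$ is a norm on $\mathcal A-r^*$, and in that case $r^\circ=r^*$.

*Proof.* Assumptions 1 and 2 remain true when $M$ is doubled, so take $\mu_0$ from Theorem 1 with $2M$ in place of $M$.

Let $r^\sharp\in\mathcal C$ and $V^\sharp\in\mathcal V$ attain $\epsilon_r$ and $\epsilon_V$. By (5) and (8), this pair satisfies the constraints with tolerance $\gamma/2+CE\le\gamma$. Hence (16) is feasible, and it has a solution by compactness. From (7),
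$$\nu(\hat r)\le\hat\nu(\hat r)+CE\le\hat\nu(r^\sharp)+CE\le CE.\tag{17}$$

With $\omega=x/|x|$,
$$\frac{s(x)}{|x|^2}=\int_0^1(1-\tau)\,\omega^T\nabla^2s(\tau x)\,\omega\,d\tau.$$
This expression is Lipschitz in $(x,\omega)$ with constant $C$. The constraints, (8), and (15) therefore give $\Gamma(\hat r,\hat V)\le C\gamma$, which is at most $\mu_0/2$ for small $\gamma_0$. Theorem 1 and (17) prove (a).

Since $\nu$ is a seminorm and $\nu(r^*)=0$,
$$\nu\big(r^*+\lambda(r-r^*)\big)=\lambda\nu(r),\qquad\lambda\ge0.\tag{18}$$
Take $r=\hat r$ and $\lambda=1/C$, where $C\ge1$ is the constant in (17). The resulting reward lies in $\mathcal C$ and has residual at most $E$. Thus $\ell(\hat r-r^*)/C\le\Omega_\ell(E)$, which proves (b).

For (c), let $\mathcal N$ be the kernel of $\nu$ in $\mathcal A-r^*$. On the finite-dimensional quotient by $\mathcal N$, $\nu$ is a norm. By (17), some $r^\circ\in r^*+\mathcal N$ satisfies $\|\hat r-r^\circ\|_{(3)}\le C'E$. For small $E$, $r^\circ\in\mathcal K_{2M}$, and (5) gives $\Gamma(r^\circ,\hat V)\le\mu_0$. Since $\nu(r^\circ)=0$, Theorem 1 shows that $z^*$ is its unique minimizer.

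If $\mathcal N=\{0\}$, then $r^\circ=r^*$. In this case $r^*$ is identifiable, because Lemma 1 gives $\nu(r)=0$ for every $r\in\mathcal K_{M'}$ that makes $z^*$ optimal. If instead $0\ne\Delta\in\mathcal N$, then (5) and Theorem 1 show that $z^*$ is optimal for $r^*+\lambda\Delta$ for all small $\lambda$, so $r^*$ is not identifiable. ∎

**Remark 2.** Take $T=t$ and suppose $\delta=\epsilon_r=0$. If $\eta(t)\to0$, the errors in (a) and (c) tend to zero, and they do so exponentially if $\eta$ does. This holds with $\mathcal V$ and $\mathcal X$ fixed and $\epsilon_V>0$.

Under persistent noise of small amplitude $\delta_0$, the record can be stopped at $T=\kappa^{-1}\log(1/\delta_0)$, which gives
$$E\le C\delta_0\sqrt{\log(1/\delta_0)}+\eta+\epsilon_r.$$
If $\epsilon_r>0$ and $\nu$ is a norm on the finite-dimensional space $\mathcal A-r^\sharp$, then (17) and $\nu(r^\sharp)\le C\epsilon_r$ give $\|\hat r-r^\sharp\|_{(3)}\le C'E$. This is an ultimate bound of the type in [1, Theorem 2], without the value function and controller approximation errors.

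**Remark 3.** Exact features for the controller and the value function are prior information that $\mathcal C$ need not encode. When such information yields a convex bound on the reward, as in [1], the bound can be imposed by shrinking $\mathcal C$. The constants in (a) and (b) do not change.

The next theorem shows that the noise dependence in (b) cannot be improved.

**Theorem 3.** Let Assumptions 1–3 hold with $\gamma\le\gamma_0$ and $r^*\in\mathcal C$. Suppose they hold with the margins
$$\epsilon_V\le\gamma/4,\qquad \|z^*\|\le M/2,\qquad \operatorname{dist}(x^*(t),\partial X)\ge2/M.$$
Let $0<\delta\le1$, and let $\ell$ be a seminorm bounded on $\mathcal C$. Then there is a second agent, with the same dynamics and initial state and a reward $r'\in\mathcal C$, that also satisfies Assumptions 1–3 and has the following property. Every estimator has $\ell$-error at least
$$c\gamma\,\Omega_\ell(\delta)$$
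for one of the two agents, under some noise of $L^2$ norm at most $\delta$. This holds even if the estimator is given $f$, $g$, and the record on $[0,\infty)$.

*Proof.* Choose $r\in\mathcal C$ with $\nu(r)\le\delta$ and $\ell(r-r^*)\ge\Omega_\ell(\delta)/2$. Set $r'=r^*+\lambda(r-r^*)$ with $\lambda=c\gamma$. For small $c$, (5) gives $\Gamma(r',V^\sharp)\le\gamma/2\le\mu_0$. By (18) and Theorem 1, $J_{r'}$ has a minimizer $z'$ with
$$\|z'-z^*\|+\|x'-x^*\|_\infty\le C\lambda\delta\le\delta/M.$$
Thus $z'$ satisfies Assumption 2. Since $J_{r'}(z')\le J_{r'}(z^*)$, (4) shows that the Bellman gap computed along $z'$ is also at most $\gamma/2$, so Assumption 3 holds.

The record $\bar z=z^*$ is possible for both agents. By the triangle inequality, any estimate formed from it has error at least $\ell(r'-r^*)/2\ge\lambda\Omega_\ell(\delta)/4$ for one of them. ∎

For fixed $\gamma$, Theorems 2(b) and 3 match up to a constant factor whenever $\eta+e^{-\kappa T}\le\delta$. The factor does not depend on $\ell$, $\delta$, or $\mathcal C$.

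## VI. Examples

The following examples are solved analytically. The last two use the identity
$$\nu(r)=\sup\Big\{\int b_r^T\zeta:\ \zeta=[\xi;v],\ \|\zeta\|\le1,\ \dot\xi=A\xi+Bv,\ \xi(0)=0\Big\}.\tag{19}$$
It holds because, by integration by parts, the square-integrable solutions of this linear equation form the orthogonal complement of the range of $\mathcal D$.

### A. IRL without Off-Trajectory Queries

Let $\dot x=u$, $X=[-2,2]^2$, $x_0=[1;0]$, and
$$r_w=|x|^2-w\,x_1^2\sin^2(8x_2)+|u|^2,\qquad 0\le w\le\tfrac12.$$
For the true weight $w=0$, the value function is $|x|^2$ and $x^*=[e^{-t};0]$. The signal $b_{r_w}$ does not depend on $w$, so every $w$ has zero costate residual.

However, the variation $x_2=\varepsilon te^{-t}$ changes the cost by $\varepsilon^2(\tfrac12-2w)+O(\varepsilon^4)$. For $w>1/4$, the demonstration is not even locally optimal. Theorem 2(a) therefore fails if the constraints in (16) are removed.

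### B. IRL with a Rank-Deficient Demonstration

Let $\dot x=u$ with $n\ge2$, let $R=I$ be known, and let $Q=\sum_iq_i(x_i)$. Here the $q_i$ are polynomials of any fixed degree with $q_i(0)=q_i'(0)=0$. Suppose $Q^*=|x|^2$ and no coordinate of $x_0$ is zero.

The trajectory $x^*=e^{-t}x_0$ lies on a line. The controller rank condition of [1] fails for every feature set containing $x_1,\dots,x_n$, and the span conditions of [5] fail as well.

Nevertheless, if $\Delta=\sum_i\Delta_i(x_i)$ is a difference of two such rewards and $\nu(\Delta)=0$, then (19) gives $\Delta_i'(x_i^*(t))=0$ for all $i$ and $t$. Each $\Delta_i'$ vanishes on an interval, so $\Delta=0$. With exact data and an exact model, Theorem 2(c) gives exponential convergence to the true weights.

### C. IRL with a Nonparametric Reward

Let $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=\phi(x)+u$. Fix an integer $j\ge3$, and let $\mathcal C$ consist of the rewards $Q_0(x)+q(x_1)+u^2$ in $\mathcal K_M$ with $Q_0$ known and $\|q\|_{(j)}\le M$. Assume the hypotheses of Theorems 2 and 3. Assume also that $\phi$, $Q_0$, and $q^*$ are infinitely differentiable, that $r^*\in\mathcal K_{M/2}$, and that $\|q^*\|_{(j)}\le M/2$. By Lemma 1, $z^*$ is then smooth.

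Let $y_0\notin\{0,x_1^*(0)\}$ be a value that $x_1^*$ attains, always with nonzero velocity, and let $\ell(r-r^*)=|(q-q^*)'(y_0)|$. With constants depending on the example,
$$\Omega_\ell(\delta)\asymp\delta^{\frac{j-1}{j+n-1/2}}\qquad\text{as }\delta\to0.\tag{20}$$

For the upper bound, let $\Delta=q-q^*$ and $x_1^*(t_0)=y_0$. Choose a smooth, compactly supported $\chi$ with integral one and vanishing moments of orders $1,\dots,j-2$. For small $\beta$, the signal $\xi_1(t)=\beta^{-1}\chi((t-t_0)/\beta)$ determines a solution of the linearized dynamics with $\|\zeta\|\le C\beta^{-n-1/2}$. Taylor's theorem and (19) give
$$|\Delta'(y_0)|\le C\beta^{j-1}+C\beta^{-n-1/2}\nu(r).$$
Taking $\beta^{j+n-1/2}=\delta$ proves the upper bound.

For the lower bound, choose a smooth, compactly supported $\psi$ with $\psi^{(n)}(0)\ne0$, and set
$$\Theta(y)=c\beta^{j+n-1}\psi((y-y_0)/\beta),\qquad \Delta=\Theta^{(n-1)}.$$
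For small $c$ and $\beta$, $r^*+\Delta\in\mathcal C$. For every $\zeta$ in (19), $\xi_1$ and its first $n$ derivatives are bounded in $L^2$. At each of the finitely many crossings of $y_0$, change variables to $y=x_1^*(t)$ and integrate by parts $n$ times. This gives
$$\nu(r^*+\Delta)\le C\|\Theta\|_{L^2}\le C\beta^{j+n-1/2}.$$
Since $|\Delta'(y_0)|\asymp\beta^{j-1}$, (20) follows. Thus, when $\eta+e^{-\kappa T}\le\delta$, the estimator (16) attains the optimal rate (20).

## VII. Conclusion

For smooth control-affine agents whose value function has a sufficiently accurate fixed smooth approximation, a costate residual and finitely many Bellman inequalities yield a reward that reproduces the demonstration without rank conditions. Value function and controller approximation errors do not limit the accuracy. When the true reward lies in the learner's class, the dependence on worst-case noise is optimal up to a constant factor.

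The guarantee on behavior concerns the demonstrated initial state, rather than the feedback law at all states. The constants are conservative, and the sizes of $\mathcal V$ and $\mathcal X$ grow rapidly with the state dimension. Optimality is not claimed for the dependence on model error or for stochastic noise. These questions, along with partial state measurements, are left for future work.

## References

[1] R. Self, S M N. Mahmud, K. Hareland, and R. Kamalapurkar, "Online inverse reinforcement learning with limited data," arXiv:2008.08972, 2020.

[2] A. Y. Ng and S. Russell, "Algorithms for inverse reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2000.

[3] N. D. Ratliff, J. A. Bagnell, and M. A. Zinkevich, "Maximum margin planning," in *Proc. Int. Conf. Mach. Learn.*, 2006.

[4] R. Self, M. Abudia, S M N. Mahmud, and R. Kamalapurkar, "Model-based inverse reinforcement learning for deterministic systems," *Automatica*, vol. 140, 2022.

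[5] J. Town, Z. Morrison, and R. Kamalapurkar, "Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning," arXiv:2210.16299.

[6] M. Johnson, N. Aghasadeghi, and T. Bretl, "Inverse optimal control for deterministic continuous-time nonlinear systems," in *Proc. IEEE Conf. Decis. Control*, 2013.

[7] T. L. Molloy, J. J. Ford, and T. Perez, "Online inverse optimal control for control-constrained discrete-time systems on finite and infinite horizons," arXiv:2005.06153, 2020.

[8] W. Jin, D. Kulić, S. Mou, and S. Hirche, "Inverse optimal control from incomplete trajectory observations," arXiv:1803.07696.

[9] E. Pauwels, D. Henrion, and J.-B. Lasserre, "Linear conic optimization for inverse optimal control," *SIAM J. Control Optim.*, vol. 54, 2016.

[10] Z. Wang, A. Ringh, and H. Zhang, "Consistent inverse optimal control for infinite time-horizon discounted nonlinear systems under noisy observations," arXiv:2602.07874, 2026.

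[11] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[12] T. T. Cai and M. G. Low, "A framework for estimation of convex functions," *Statistica Sinica*, vol. 25, 2015.

[13] H. Maurer and S. Pickenhain, "Second-order sufficient conditions for control problems with mixed control-state constraints," *J. Optim. Theory Appl.*, vol. 86, 1995.
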